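\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}

\title{The Implication Problem for Functional Dependencies\\
with One or Two Nonunary Marginal Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over finite probability distributions, implication for functional dependencies,
unary marginal identities, and unary marginal distribution equivalences is known
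to be decidable in polynomial time. We show that the least number of nonunary
marginal identities among the premises that makes this problem undecidable is
two. The two identities can be fixed: it is undecidable whether a given set of
functional dependencies, together with $xyz\approx xy'z'$ and $yz\approx yz'$,
implies a functional dependency. The same holds for four fixed binary marginal
identities, and for two fixed inclusion dependencies under both finite and
unrestricted implication. In contrast, if the premises contain only one nonunary
marginal identity, of any arity $r$, the problem can be solved in time
$f(r)\cdot n^{O(1)}$, where $n$ is the input size and $f$ is computable.
\end{abstract}

\section{Introduction}

Constraints on data can be qualitative or probabilistic. A functional dependency
(FD) is qualitative: it says that some columns of a table determine others. A
marginal identity (MI) is probabilistic: it says that two tuples of columns have
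the same distribution. A marginal distribution equivalence (MDE) says that they
have the same distribution up to a renaming of values. The \emph{implication
problem} asks whether every finite distribution that satisfies given premises
also satisfies a given conclusion.

Hirvonen \cite{Hir} solved this problem for FDs together with unary MIs and unary
MDEs (UMIs and UMDEs), giving a complete axiomatization, Armstrong relations, and
a cubic-time algorithm. The first open question of that paper is whether the
axiomatization extends to nonunary atoms. We consider a very cautious extension,
in which only a bounded number of the premises are nonunary MIs. These may even
be fixed in advance, so that they mention only a few of the variables and the
input still lies in Hirvonen's class.

The paper has two main results. In Section~\ref{sec:two}, we show that
implication between FDs is undecidable in the presence of the two identities
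\[
\Delta=\{\,xyz\approx xy'z',\quad yz\approx yz'\,\}
\]
(Theorem~\ref{thm:two}). Hence no sound and effective system of axioms is complete
even for this extension, and the size of Armstrong relations has no computable
bound. Four fixed binary identities also suffice for undecidability. In
Section~\ref{sec:one}, we show that the number two is optimal. When one MI of any
arity is added to the premises, implication for FDs+UMIs+UMDEs remains decidable,
and it remains in polynomial time for each fixed arity (Theorem~\ref{thm:one}).

The closest earlier lower bounds concern inclusion dependencies (INDs), the
qualitative counterparts of MIs. Mitchell \cite{Mit} and Chandra and Vardi
\cite{CV} proved that implication for FDs and INDs is undecidable, even for binary
INDs, whereas FDs with unary INDs are tractable \cite{CKV}. The undecidability
proofs translate word problems for monoids, and the number of INDs grows with the
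instance. As noted in \cite{Hir}, the reduction does not carry over directly to
distributions. In our reduction the whole instance is written in the FDs. It also
applies to INDs, and so strengthens the classical theorem: two fixed INDs suffice,
for both finite and unrestricted implication (Corollary~\ref{cor:ind}).

On the positive side, MIs of arbitrary arity without FDs were axiomatized by
Hannula and Virtema \cite{HV}; see \cite{HIV} for related results on annotated
databases. The results of \cite{Hir} have been extended to additively cancellative
positive semirings \cite{Hir2}. The algorithms of \cite{Hir,Hir2} combine FDs
only with unary MIs.

Our approach to the lower bound is to make $\Delta$ force an addition table into
the data. FDs then express constraints on sets of numbers. Such constraints were
studied by Je\.z and Okhotin, who showed that over the integers their least
solutions are exactly the recursively enumerable sets \cite{JO}. We need solutions
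that consist of \emph{finite} sets whenever the simulated machine rejects, so we
give a separate simulation, built on Je\.z's grammar for the powers of four
\cite{Jez}. For the upper bound, we regard the single MI as a shift in time and
show that time can be taken to be a cycle whose length depends only on the arity.
We then use the cycle rule of \cite{CKV,Hir}, and balance the columns one strongly
connected component at a time as those papers do.

\section{Preliminaries}

We follow the terminology of \cite{Hir}. A \emph{team} $X$ is a nonempty set of
assignments, or \emph{rows}, on a finite set $D$ of variables. Teams are finite
unless stated otherwise. A \emph{probabilistic team} is a map
$\X\colon X\to(0,1]$ whose values sum to $1$. For a tuple $\bar u$ of variables,
let $X(\bar u)=\{s(\bar u)\mid s\in X\}$, and let $|\X_{\bar u=\bar a}|$ be the
total weight of the rows with $s(\bar u)=\bar a$. The \emph{profile} of $\bar u$
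is the multiset of the numbers $|\X_{\bar u=\bar a}|$ for $\bar a\in X(\bar u)$.
The atoms are interpreted as follows.
\begin{itemize}
\item[(i)] The FD $\bar u\to\bar v$, written ${=}(\bar u,\bar v)$ in \cite{Hir},
holds if rows that agree on $\bar u$ agree on $\bar v$.
\item[(ii)] The IND $\bar u\subseteq\bar v$ holds if $X(\bar u)\subseteq X(\bar v)$.
\item[(iii)] The MI $\bar u\approx\bar v$ holds if
$|\X_{\bar u=\bar a}|=|\X_{\bar v=\bar a}|$ for all $\bar a$.
\item[(iv)] The MDE $\bar u\approx^*\bar v$ holds if $\bar u$ and $\bar v$ have
the same profile.
\end{itemize}
In (ii)--(iv), the common length of the tuples is the \emph{arity}. Note that
$\bar u\approx\bar v$ implies $\bar v\subseteq\bar u$. We use sets in place of
tuples when the order is irrelevant, and assume without loss of generality that
each FD has one variable on the right. We write $\Sigma\models\sigma$ if every
probabilistic team that satisfies $\Sigma$ satisfies $\sigma$.

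\begin{example}\label{ex:add}
Choose $(i,j)$ uniformly from $\Z_n^2$, where $\Z_n=\Z/n\Z$, and let
\[
x=i,\qquad y=j,\qquad y'=j+1,\qquad z=i+j,\qquad z'=i+j+1.
\]
Replacing $j$ by $j+1$ turns $xyz$ into $xy'z'$, and replacing $i$ by $i+1$ turns
$yz$ into $yz'$. Thus the addition table of $\Z_n$ satisfies $\Delta$.
\end{example}

A \emph{two-counter machine} starts in a state $q_0$ with both counters zero. It
has two halting states, $\mathsf{acc}$ and $\mathsf{rej}$. Every other state $q$
has exactly one instruction. For some $\ell\in\{1,2\}$, this is either ``increment
counter $\ell$ and go to $q'$'', or ``if counter $\ell$ is zero, go to $q'$;
otherwise decrement it and go to $q''$''. Since these machines simulate Turing
machines \cite{Min}, the accepting and the rejecting machines are
\emph{recursively inseparable}: no decidable set contains all of the former and
none of the latter (see \cite{Rog}).

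\section{Undecidability for FDs with two MIs}\label{sec:two}

In this section, we translate a machine into constraints on sets of numbers, and
then translate the constraints into FDs.

\subsection{Constraints on sets of numbers}

An \emph{expression} is built from unknowns and singletons $\{c\}$, where
$c\in\N=\{0,1,\dots\}$, by intersection and by elementwise addition and
subtraction. A \emph{system} is a finite set of constraints $E\subseteq R$, where
$E$ is an expression and $R$ is an unknown. We consider solutions in subsets of
$\Z$, of $\Z_n$, and of $\N$. Over $\N$, negative differences are discarded. All
operations are monotone, so a system has a least solution, in which each unknown
equals the union of the left sides of its constraints.

Let $S_d=\{d\cdot4^k\mid k\in\N\}$. The following system is Je\.z's grammar
\cite{Jez} for $S_1,S_2,S_3,S_6$, except that one occurrence of $A_2$ is replaced
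by an unknown $U$ that controls how far the sets grow:
\begin{equation}\label{eq:jez}
\begin{gathered}
\{1\}\subseteq A_1,\qquad\{2\}\subseteq A_2,\qquad\{3\}\subseteq A_3,\\
(A_1+A_3)\cap(U+A_2)\subseteq A_1,\qquad (A_1+A_2)\cap(A_3+A_3)\subseteq A_6,\\
(A_1+A_1)\cap(A_2+A_6)\subseteq A_2,\qquad (A_1+A_2)\cap(A_6+A_6)\subseteq A_3.
\end{gathered}
\end{equation}
A solution \emph{reaches level $n$} if $d\cdot4^k\in A_d$ for all $d\le3$ and
$k\le n$, and $6\cdot4^k\in A_6$ for all $k<n$.

\begin{lemma}\label{lem:jez}
\begin{itemize}
\item[(i)] Every solution of \eqref{eq:jez} reaches level $0$. If it reaches level
$n$ and $2\cdot4^n\in U$, then it reaches level $n+1$.
\item[(ii)] The sets $A_d=S_d$, with any $U\subseteq S_2$, form a solution over $\Z$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), apply the last four constraints in the order written, using
\[
4=1+3=2+2,\quad 6=4+2=3+3,\quad 8=4+4=2+6,\quad 12=4+8=6+6,
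\]
all multiplied by $4^n$. For (ii), write numbers in base four and delete the
zeroes. Table~\ref{tab:digits} lists the strings that can result. In each line,
the two sums have exactly one string in common. The strings $1$, $2$, $3$
characterize $S_1$, $S_2$, $S_3$. An element of $S_3+S_3$ has the string $12$ only
if the two summands are equal, and then it lies in $S_6$.
\end{proof}

\begin{table}[h]
\centering
\caption{The nonzero base-four digits of the sums in \eqref{eq:jez}.}
\label{tab:digits}
\medskip
\begin{tabular}{llll}
\toprule
sum & strings & sum & strings\\
\midrule
$S_1+S_3$ & $1,\ 13,\ 31$ & $S_2+S_2$ & $1,\ 22$\\
$S_1+S_2$ & $3,\ 12,\ 21$ & $S_3+S_3$ & $12,\ 33$\\
$S_1+S_1$ & $2,\ 11$      & $S_2+S_6$ & $2,\ 32,\ 122,\ 212$\\
$S_1+S_2$ & $3,\ 12,\ 21$ & $S_6+S_6$ & $3,\ 132,\ 1212$\\
\bottomrule
\end{tabular}
\end{table}

For $m,n\in\N$, let $\langle m,n\rangle=4^m+2\cdot4^n$. In binary, this number has
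its ones at the positions $2m$ and $2n+1$, so it determines $m$ and $n$. The next
lemma shows that, away from the diagonal, $S_3$ and $S_6$ move the two coordinates
separately.

\begin{lemma}\label{lem:move}
Suppose that $n\ge m+2$ or $n'\ge m'+2$, and let
$g=\langle m',n'\rangle-\langle m,n\rangle$. If $g\in S_3$, then
$(m',n')=(m+1,n)$. If $g\in S_6$, then $(m',n')=(m,n+1)$.
\end{lemma}
\begin{proof}
Write $g=3\cdot2^c$, where $c$ is even for $S_3$ and odd for $S_6$. Then
$2^c=\pm\alpha\pm\beta$, where
\[
\alpha=\sum_{\min(m,m')\le i<\max(m,m')}2^{2i},\qquad
\beta=\sum_{\min(n,n')\le j<\max(n,n')}2^{2j+1},
\]
and the signs are those of $m'-m$ and $n'-n$. If $\alpha=0$ or $\beta=0$, the
claim follows from the uniqueness of binary expansions.

Suppose that both are nonzero. Then $\alpha+\beta$ is not a power of two, so one
of $\alpha,\beta$ arises from the other by adding $2^c$. They have no binary one
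in common, so this addition clears all the ones of the smaller number. Adding
$2^c$ clears only a block of consecutive ones starting at position $c$, and
neither number has two adjacent ones. Hence $\{\alpha,\beta\}=\{2^c,2^{c+1}\}$,
that is, $\alpha=2^{2i}$ and $\beta=2^{2j+1}$ with $j\in\{i-1,i\}$. But then
$m,m'\ge i$ and $n,n'\le i+1$, contrary to the assumption.
\end{proof}

Call a system \emph{simple} if it has distinguished unknowns $O,I,G$, contains
$\{0\}\subseteq O$ and $\{1\}\subseteq I$, and all its other constraints have the
form $P+Q\subseteq R$, $P-Q\subseteq R$, or $P\cap Q\subseteq R$ for unknowns
$P,Q,R$.

\begin{lemma}\label{lem:machine}
From a two-counter machine $M$ one can compute a simple system with the following
properties.
\begin{itemize}
\item[(i)] If $M$ accepts, then $0\in G$ in every solution over $\N$.
\item[(ii)] If $M$ rejects, then there is a solution in finite subsets of $\Z$
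with $O=\{0\}$, $I=\{1\}$, and $G=\emptyset$.
\end{itemize}
\end{lemma}
\begin{proof}
We first construct a system without $O$ and $I$ that is not simple. The
\emph{code} of the counter values $c_1,c_2$ is $\langle c_1,c_1+c_2+2\rangle$, and
its \emph{level} is $c_1+c_2+2$. The initial code is $33$. For an expression $E$
and $d\in\{3,6\}$, let $E^{\pm d}=(E\pm A_d)\cap(A_1+A_2)$, and define
\[
\inc_1(E)=(E^{+6})^{+3},\quad \dec_1(E)=(E^{-3})^{-6},\quad
\inc_2(E)=E^{+6},\quad \dec_2(E)=E^{-6}.
\]
The system consists of \eqref{eq:jez} and the following constraints.
\begin{itemize}
\item[(a)] For $\ell=1,2$: $\{33\}\subseteq Z_\ell$,
$\ \inc_{3-\ell}(Z_\ell)\subseteq Z_\ell$, $\ \inc_\ell(Z_\ell)\subseteq W_\ell$,
and $\inc_\ell(W_\ell)\subseteq W_\ell$.
\item[(b)] $\{33\}\subseteq C_{q_0}$. For an increment instruction at $q$:
$\inc_\ell(C_q)\subseteq C_{q'}$. For a test instruction at $q$:
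$C_q\cap Z_\ell\subseteq C_{q'}$ and $\dec_\ell(C_q\cap W_\ell)\subseteq C_{q''}$.
\item[(c)] $\{2\}\subseteq U$, $\{8\}\subseteq U$, and
$(C_q-A_1)\cap A_2\subseteq U$ for every state $q$.
\item[(d)] $C_{\mathsf{acc}}-C_{\mathsf{acc}}\subseteq G$.
\end{itemize}

For (i), take a solution over $\N$. Suppose that it reaches level $n$. If $E$
contains a code, then $\inc_\ell(E)$ contains the code with counter $\ell$
incremented, provided that both codes have level at most $n$. The same holds for
$\dec_\ell$. By (a), each code of level at most $n$ therefore lies in $Z_\ell$ if
$c_\ell=0$, and in $W_\ell$ if $c_\ell>0$.

We claim that for each configuration $(q,c_1,c_2)$ of the run, its code lies in
$C_q$ and the solution reaches its level $n$. This holds initially by
Lemma~\ref{lem:jez}(i), as $2,8\in U$. If it holds for one configuration, then
$2\cdot4^n\in U$ by (c), so the solution reaches level $n+1$. By (b) and the
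preceding paragraph, the claim then holds for the next configuration. Thus, if $M$
accepts, $C_{\mathsf{acc}}$ is nonempty and $0\in G$.

For (ii), let $A_d=S_d$ and $G=\emptyset$. Let $Z_\ell$ and $W_\ell$ be the sets
of codes with $c_\ell=0$ and $c_\ell>0$, respectively. Let $C_q$ consist of the
codes that occur with state $q$ in the run. Let $U$ consist of $2$, $8$, and the
numbers $2\cdot4^n$ for the levels $n$ that occur in the run. By
Lemma~\ref{lem:move}, applying $\inc_\ell$ to a set of codes, or $\dec_\ell$ to a
subset of $W_\ell$, produces only the intended codes. Together with
Lemma~\ref{lem:jez}(ii) and $C_{\mathsf{acc}}=\emptyset$, this shows that we have a
solution over $\Z$.

The least solution over $\Z$ is contained in this one. In it, $G$ is therefore
empty, and $U$ and all $C_q$ are finite. Moreover,
\[
A_1\subseteq\{1\}\cup\bigl(S_1\cap(U+S_2)\bigr)=\{1\}\cup\{2u\mid u\in U\},\qquad
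A_2\subseteq\{2\}\cup(A_1+A_1),
\]
and $A_3,A_6,Z_\ell,W_\ell\subseteq\{3,33\}\cup(A_1+A_2)$. Hence all its sets are
finite.

To make the system simple, add $O$ and $I$ with their constraints, write each
other singleton as $I+\dots+I$, introduce an unknown for each compound
subexpression, and write $P\subseteq R$ as $P\cap P\subseteq R$. By monotonicity,
a solution of the new system restricts to a solution of the old one, which
preserves (i). Giving each new unknown the value of its subexpression preserves
(ii).
\end{proof}

\subsection{Simulation}

We store each unknown along each of the three directions of the addition table.
A number belongs to the unknown when two copies of the table agree at that number.

\begin{definition}\label{def:sigma}
Take the simple system of $M$. We use the variables $x,y,y',z,z',w$, and variables
$x_P,y_P,z_P$ for each unknown $P$. The set $\Sigma_M$ consists of the following
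FDs.
\begin{itemize}
\item[(F1)] $x\to w$, $\ y\to w$, $\ y\to y'$, $\ wz\to z'$, and $yz\to x$.
\item[(F2)] For each $P$: $x\to x_P$, $\ y\to y_P$, and $wz\to z_P$.
\item[(F3)] For each $P$: $x_Py_O\to z_P$, $\ z_Py_O\to x_P$, and $z_Px_O\to y_P$.
Also $z\to z_I$.
\item[(F4)] $x_Py_Q\to z_R$ for each constraint $P+Q\subseteq R$;
$\ z_Py_Q\to x_R$ for each constraint $P-Q\subseteq R$; and $z_Pz_Q\to z_R$ for
each constraint $P\cap Q\subseteq R$.
\end{itemize}
Let $\sigma_0$ be the FD $x_Oy_Oz'\to z_G$.
\end{definition}

The variable $w$ makes $z'$ a function of $z$ inside each copy of the table, while
two different copies may still agree on $z$ without agreeing on $z'$.

\begin{lemma}\label{lem:accept}
Suppose that $M$ accepts. Then every team, finite or infinite, that satisfies
$\Sigma_M$, $xy'z'\subseteq xyz$, and $yz'\subseteq yz$ also satisfies $\sigma_0$.
\end{lemma}
\begin{proof}
By (F1) and (F2), a row is determined by its values on $yz$. By the two INDs, for
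every row $s$ there are thus unique rows $as$ and $bs$ with
\[
(as)(xyz)=s(xy'z'),\qquad (bs)(yz)=s(yz').
\]
The map $a$ preserves $x$ and the map $b$ preserves $y$, so both preserve $w$. We
show that they commute. By $y\to y'$,
\[
(abs)(y)=(bs)(y')=s(y')=(as)(y)=(bas)(y).
\]
The rows $as$ and $bs$ agree on $wz$, hence on $z'$, and so
$(abs)(z)=(bs)(z')=(as)(z')=(bas)(z)$. Thus $abs=bas$.

For $i,j\in\N$, put $s_{i,j}=b^ia^js$. Then $s_{i,j}(x)$ depends only on $i$,
$s_{i,j}(y)$ depends only on $j$, and $s_{i,j}(w)$ is constant. Since
$s_{i+1,j}(z)=s_{i,j}(z')=s_{i,j+1}(z)$, the value $s_{i,j}(z)$ depends only on
$i+j$.

Now let $s$ and $t$ be rows that agree on $x_Oy_Oz'$. By (F2), for each unknown
$P$ there are sets $P^x,P^y,P^z\subseteq\N$ such that $s_{i,j}$ and $t_{i,j}$
agree on $x_P$ iff $i\in P^x$, on $y_P$ iff $j\in P^y$, and on $z_P$ iff
$i+j\in P^z$. We have $0\in O^x\cap O^y$. Applying (F3) at the positions $(k,0)$
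gives $P^x=P^z$, and applying it at $(0,k)$ gives $P^z\subseteq P^y$. In
particular, $0\in O^z$. The rows $s_{1,0}$ and $t_{1,0}$ agree on $z$, so
$1\in I^z$. By (F4), the sets $P^z$ also satisfy the remaining constraints over
$\N$. Lemma~\ref{lem:machine}(i) gives $0\in G^z$, which means that
$s(z_G)=t(z_G)$.
\end{proof}

\begin{lemma}\label{lem:reject}
Suppose that $M$ rejects. Then some probabilistic team with uniform weights
satisfies $\Sigma_M\cup\Delta$ and violates $\sigma_0$.
\end{lemma}
\begin{proof}
Take the solution of Lemma~\ref{lem:machine}(ii), and choose $n$ so that reduction
modulo $n$ is injective on the union of its sets. The images form a solution over
$\Z_n$, which we use from now on. For $k\in\Z_n$ and $e\in\{1,2\}$, let
\[
[k,e]_P=\begin{cases}(k,0)&\text{if }k\in P,\\(k,e)&\text{otherwise.}\end{cases}
\]
For each $(i,j,e)\in\Z_n^2\times\{1,2\}$, the team has the row
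\begin{gather*}
w=e,\qquad x=(i,e),\qquad y=(j,e),\qquad y'=(j+1,e),\\
z=[i+j,e]_I,\qquad z'=[i+j+1,e]_I,\\
x_P=[i,e]_P,\qquad y_P=[j,e]_P,\qquad z_P=[i+j,e]_P.
\end{gather*}
The uniform distribution satisfies $\Delta$ by the two substitutions of
Example~\ref{ex:add}.

Two rows with the same $e$ violate no FD of $\Sigma_M$, because any two of $i$,
$j$, $i+j$ determine the third. Consider two rows with different $e$. They
disagree on each of $w,x,y$, so they violate nothing in (F1) or (F2). They agree
on $x_P$ exactly when they have the same $i$ and $i\in P$, and likewise for $y_P$
with $j$ and for $z_P$ with $i+j$. Thus (F3) holds because $O=\{0\}$ and the
columns $z$ and $z_I$ coincide, and (F4) holds because we have a solution over
$\Z_n$.

The rows for $(0,0,1)$ and $(0,0,2)$ agree on $x_Oy_Oz'$. They disagree on $z_G$,
as $G=\emptyset$.
\end{proof}

By the two lemmas, the set of machines $M$ with
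$\Sigma_M\cup\Delta\models\sigma_0$ contains every accepting machine and no
rejecting machine. This proves the lower bound.

\begin{theorem}\label{thm:two}
It is undecidable, given a finite set $\Sigma$ of FDs with at most two variables
on each left side, whether
$\Sigma\cup\{xyz\approx xy'z',\ yz\approx yz'\}$ implies the fixed FD $\sigma_0$.
\end{theorem}

\subsection{Non-existence of an effective axiomatization, and two variants}

\begin{corollary}
The set of pairs $(\Sigma,\sigma)$, with $\Sigma\cup\{\sigma\}$ a finite set of FDs
and $\Sigma\cup\Delta\models\sigma$, is not recursively enumerable. Hence no sound,
recursively enumerable axiomatization derives all these implications. No
computable function of $\Sigma$ bounds the number of rows needed in a
counterexample to $\Sigma\cup\Delta\models\sigma_0$.
\end{corollary}
\begin{proof}
For a given finite team, the existence of positive weights that satisfy $\Delta$
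is a linear feasibility problem. Up to a renaming of values, there are finitely
many teams with given variables and a given number of rows. So the existence of a
counterexample with a given number of rows is decidable. A computable bound on
this number, or an enumeration of the valid implications, would therefore
contradict Theorem~\ref{thm:two}.
\end{proof}

The last claim also applies to Armstrong relations, that is, to probabilistic
teams that satisfy exactly the implied atoms. Such a team is a counterexample
whenever there is one.

\begin{corollary}\label{cor:binary}
Theorem~\ref{thm:two} also holds with the four binary identities
\[
px\approx p'x,\qquad py\approx p'y',\qquad pz\approx p'z',\qquad yz\approx yz'
\]
in place of $\Delta$.
\end{corollary}
\begin{proof}
Add $p\to x$, $p\to y$, and $p\to z$ to $\Sigma_M$. For a row $s$, the first three
identities provide three rows with $p$-value $s(p')$. The first has $x$-value
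$s(x)$, the second has $y$-value $s(y')$, and the third has $z$-value $s(z')$. By
the new FDs these rows agree on $xyz$. Hence $xy'z'\subseteq xyz$ holds, and
Lemma~\ref{lem:accept} applies. In Lemma~\ref{lem:reject}, add the columns
$p=(i,j,e)$ and $p'=(i,j+1,e)$.
\end{proof}

\begin{corollary}\label{cor:ind}
Implication between FDs over a single relation is undecidable in the presence of
the two fixed INDs $xy'z'\subseteq xyz$ and $yz'\subseteq yz$. This holds for both
finite and unrestricted implication.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:accept} covers finite and infinite relations, and the finite team
of Lemma~\ref{lem:reject} satisfies both INDs.
\end{proof}

\section{Complexity for FDs+UMIs+UMDEs with one MI}\label{sec:one}

In this section, $\Sigma\cup\{\sigma\}$ is a finite set of FDs, UMIs, and UMDEs,
and $\delta$ is an identity $x_1\dots x_r\approx y_1\dots y_r$. Let $D$ be the set
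of all their variables. We show how to decide whether
$\Sigma\cup\{\delta\}\models\sigma$.

We may assume that neither side of $\delta$ repeats a variable. Indeed, suppose
that $x_i$ and $x_j$ are the same variable, with $i\neq j$. Then $\delta$ says that
$y_i$ and $y_j$ are equal on every row and that the identity without position $j$
holds. So we can identify $y_i$ with $y_j$ throughout the instance and delete that
position. The other side is symmetric.

The digraph on $D$ with the arcs $(x_i,y_i)$ is now a disjoint union of paths and
cycles, which we call \emph{tracks}. An isolated variable counts as a path, and a
loop counts as a cycle.

The case where $\sigma$ is a UMI $u\approx v$ is easy. Form the undirected graph
whose edges are the pairs $\{x_i,y_i\}$ and the UMIs of $\Sigma$. If $u$ and $v$
are connected, then $\sigma$ is implied. Otherwise, the single row that maps each
variable to its connected component is a counterexample. From now on, $\sigma$ is
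an FD or a UMDE.

\subsection{The algorithm}

Let
\[
L=r!,\qquad K=(2^rL)!,\qquad N=2K,\qquad V=D\times\Z_N.
\]
We think of $(v,t)\in V$ as the variable $v$ at time $t$, and read $\delta$ as
saying that $y_i$ is $x_i$ one step later. A \emph{shift} adds the same element of
$\Z_N$ to all times.

The algorithm maintains a set $\Phi$ of FDs on $V$. Whenever an FD is put into
$\Phi$, so are all its shifts. We write $\cl(B)$ for the closure of $B\subseteq V$
under the current $\Phi$, and $\cl(u,t)$ for $\cl(\{(u,t)\})$. The algorithm also
maintains a divisor $m(v)$ of $N$ for each $v\in D$, which records a period of $v$.

Let $H$ be the digraph on $D$ that has an arc from $u$ to $v$ if
$(v,t)\in\cl(u,0)$ for some $t$, and arcs in both directions for each UMI and each
UMDE of $\Sigma$. We write $u\sim v$ if $u$ and $v$ are in the same strongly
connected component of the current $H$.

\begin{itemize}
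\item[(i)] \emph{Initialization.} For each FD $A\to v$ of $\Sigma$, put
$A\times\{0\}\to(v,0)$ into $\Phi$. For each $i$, put $(y_i,0)\to(x_i,1)$ and
$(x_i,1)\to(y_i,0)$ into $\Phi$. If the track of $v$ is a cycle, let $m(v)$ be its
length. Otherwise, let $m(v)=N$.
\item[(ii)] \emph{Iteration.} Apply the following rules until nothing changes.
\begin{itemize}
\item[(R1)] Put $(v,0)\to(v,m(v))$ into $\Phi$.
\item[(R2)] If $d\mid N$ and $(v,0)\in\cl(V_d)$, where
$V_d=\{(u,t)\in V: m(u)\text{ divides }d\}$, replace $m(v)$ by $\gcd(m(v),d)$.
\item[(R3)] If $u\sim v$ and $(v,t)\in\cl(u,0)$, put $(v,t)\to(u,0)$ into $\Phi$.
\end{itemize}
\item[(iii)] \emph{Answer.} Accept an FD $A\to v$ iff
$(v,0)\in\cl(A\times\{0\})$. Accept a UMDE $u\approx^*v$ iff $u\sim v$.
\end{itemize}

Rule (R3) is the cycle rule of \cite{CKV,Hir}, applied across time. Rule (R2) says
that a function of variables with period $d$ has period $d$; its role is similar
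to that of Mitchell's collection rule \cite{Mit}. The iteration adds at most
$|V|^2$ FDs and decreases each $m(v)$ at most $N$ times. The running time is
therefore polynomial in $N$ and the input size.

\begin{example}
Let $\delta$ be $px\approx py$ and $\Sigma=\{p\to v,\ x\to v\}$. Initially
$m(p)=1$, so (R2) sets $m(v)=1$. After (R1), the closure of $(y,0)$ contains
$(x,1)$, then $(v,1)$, and then $(v,t)$ for all $t$. The algorithm thus accepts
$y\to v$, although $v$ does not occur in $\delta$.
\end{example}

\subsection{Soundness}

Fix a probabilistic team $\X\models\Sigma\cup\{\delta\}$. The difficulty is that
following $\delta$ from row to row need not lead back to the starting row after
$N$ steps. We show that suitable sets of columns do return after $N$ steps.

We first add some columns to $\X$. Let $\bar p$ list those $x_i$ that lie on
cycles, and let $\bar p'$ list the corresponding $y_i$. Then $\bar p'$ is a
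rearrangement of $\bar p$, so $s(\bar p')=\tau(s(\bar p))$ for a permutation $\tau$
of coordinates with $\tau^L=\mathrm{id}$. By $\delta$, the map $\tau$ permutes
$X(\bar p)$. The tuple $\bar p$ may be empty.

Call $v\in D$ \emph{periodic} if there is a function $f_v$ on $X(\bar p)$ with
$s(v)=f_v(s(\bar p))$ for all rows $s$. In that case, let $\mu(v)$ be the least
$d>0$ with $f_v\tau^d=f_v$. It divides $L$. For all other $v$, let $\mu(v)=N$. For
each periodic $v$ and each $j\in\Z_L$, add a new variable $v^j$ with
\[
s(v^j)=f_v\tau^j(s(\bar p)).
\]
The value $s(v^{j+1})$ is the same function of $s(\bar p')$. Hence $\delta$ remains
true if we append, for each such pair $(v,j)$, a position with $v^j$ on the left
and $v^{j+1}$ on the right. In this subsection, $\bar x\approx\bar y$ denotes this
extended identity, and $\bar x_J,\bar y_J$ denote the subtuples at a set $J$ of
positions.

For a set $A$ of old or new variables, let $\overline A$ be the set of variables
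that $A$ determines in $\X$. We call the sets $\overline A$ \emph{flats}. Let
$h(A)=|X(A)|$. The sets $A$ and $\overline A$ have the same profile, and $h$ is
strictly increasing on flats under inclusion. For a flat $F$, define
\[
\lambda(F)=\{i\mid x_i\in F\},\quad \rho(F)=\{i\mid y_i\in F\},\quad
\varphi F=\overline{\bar x_{\rho(F)}},\quad \psi F=\overline{\bar y_{\lambda(F)}}.
\]
The maps $\varphi$ and $\psi$ are monotone.

\begin{lemma}\label{lem:flats}
The following hold for every flat $F$, and also with the roles of
$(\varphi,\lambda)$ and $(\psi,\rho)$ exchanged.
\begin{itemize}
\item[(i)] $\lambda(\varphi F)=\rho(F)$.
\item[(ii)] For $t\ge0$, we have $\psi^t\varphi^tF\subseteq F$ and
$h(\varphi^tF)\le h(F)$. If $h(\varphi^tF)=h(F)$, then $\psi^t\varphi^tF=F$, and
$F$ and $\varphi^tF$ have the same profile.
\item[(iii)] $\varphi^KF=\psi^KF$.
\end{itemize}
\end{lemma}
\begin{proof}
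(i) Let $J=\rho(F)$. Clearly $J\subseteq\lambda(\varphi F)$. If $\bar x_J\to x_i$
holds, then so does $\bar y_J\to y_i$, because $\bar x\approx\bar y$. Hence
$y_i\in F$, that is, $i\in J$.

(ii) By (i), $\psi\varphi F=\overline{\bar y_J}\subseteq F$. This flat has the same
profile as $\varphi F=\overline{\bar x_J}$. Thus $h(\varphi F)\le h(F)$, with
equality only if $\psi\varphi F=F$. The general case follows by induction on $t$.

(iii) Let $J_t=\rho(\varphi^tF)$. The set $J_t$ determines $\varphi^{t+1}F$, and
hence $J_{t+1}$. For the appended positions, (i) gives
\[
(v,j)\in J_{t+1}\iff v^{j+1}\in\varphi^{t+1}F\iff(v,j+1)\in J_t.
\]
So the part of $J_t$ in the appended positions takes at most $L$ values, and $J_t$
takes at most $2^rL$ values. The sequence $(J_t)$ is therefore periodic from index
$2^rL-1$ on, with a period dividing $K$. In particular $J_{K-1}=J_{2K-1}$, so
$E=\varphi^KF$ satisfies $\varphi^KE=E$. Applying (ii) to $E$ gives $\psi^KE=E$.
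Applying it to $F$ gives $E=\psi^K\varphi^KF\subseteq F$. Hence
$E=\psi^KE\subseteq\psi^KF$. The reverse inclusion is symmetric.
\end{proof}

\begin{definition}
A \emph{necklace} is a family $(F_t)_{t\in\Z_N}$ of flats with
$\rho(F_t)=\lambda(F_{t+1})$ for all $t$. An FD on $V$ is \emph{valid} if, for
every necklace, the set $\{(v,t)\in V\mid v\in F_t\}$ is closed under it.
\end{definition}

Shifts of valid FDs are valid. In every necklace, $\varphi F_t\subseteq F_{t+1}$
and $\psi F_{t+1}\subseteq F_t$. By Lemma~\ref{lem:flats}(i) and (iii), every flat
$F$ gives a necklace with $F_t=\varphi^tF$ and $F_{-t}=\psi^tF$ for
$0\le t\le K$. We call it the \emph{necklace of $F$}.

\begin{lemma}\label{lem:arc}
Suppose that $(u,0)\to(v,t)$ is valid. Then $h(v)\le h(u)$. If equality holds, then
$(v,t)\to(u,0)$ is valid and $\X\models u\approx^*v$.
\end{lemma}
\begin{proof}
Take $|t|\le K$, and assume by symmetry that $t\ge0$. Let $F=\overline{\{u\}}$. The
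necklace of $F$ shows that $v\in\varphi^tF$, so
$h(v)\le h(\varphi^tF)\le h(F)=h(u)$. If equality holds, then
$\overline{\{v\}}=\varphi^tF$. By Lemma~\ref{lem:flats}(ii), $u$ and $v$ then have
the same profile, and $\psi^t\overline{\{v\}}=F$. Any necklace with $v\in F_t$
thus has $u\in\psi^t\overline{\{v\}}\subseteq\psi^tF_t\subseteq F_0$.
\end{proof}

\begin{lemma}\label{lem:sound}
Every atom accepted by the algorithm holds in $\X$.
\end{lemma}
\begin{proof}
We show that throughout the computation every FD of $\Phi$ is valid, and
$\mu(v)\mid m(v)$ for all $v\in D$. Initially, this follows from the definitions of
flats and necklaces, and from the fact that a variable $v$ on a cycle of length
$\ell$ is periodic with $f_v\tau^\ell=f_v$.

For (R1), if $v$ is not periodic, then $m(v)=N$ and the new FD is trivial. If $v$
is periodic, then in every necklace $v^j\in F_{t+1}$ iff $v^{j+1}\in F_t$. Hence
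$v^0\in F_{m(v)}$ iff $v^{m(v)}\in F_0$. Since $\mu(v)\mid m(v)$, the columns $v$,
$v^0$, and $v^{m(v)}$ coincide, so the new FD is valid.

For (R2), we must show that $\mu(v)\mid d$, and we may assume that $d<N$. Let $E$
be the set of old and new variables whose column has the form $f(\bar p)$ with
$f\tau^d=f$. This set is a flat. By the extended identity, $x_i=f(\bar p)$ on all
rows iff $y_i=f\tau(\bar p)$ on all rows. Also, $f$ is invariant under $\tau^d$ iff
$f\tau$ is. Thus $\lambda(E)=\rho(E)$, and the constant family $F_t=E$ is a
necklace. If $m(u)\mid d$, then $\mu(u)$ divides $d<N$, so $u$ is periodic and
$u\in E$. Since $\Phi$ is valid and $(v,0)\in\cl(V_d)$, we get $v\in E$, and so
$\mu(v)\mid d$.

For (R3), by Lemma~\ref{lem:arc} and $\X\models\Sigma$, the function $h$ does not
increase along the arcs of $H$. It is therefore constant on strongly connected
components, and the new FD is valid by Lemma~\ref{lem:arc}.

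The same argument shows that, at the end, the endpoints of every arc inside a
strongly connected component have the same profile. So $u\sim v$ implies
$\X\models u\approx^*v$. Finally, if $(v,0)\in\cl(A\times\{0\})$, then the necklace
of $\overline A$ shows that $v\in\overline A$.
\end{proof}

\subsection{Completeness}

Now let $\Phi$, $m$, and $H$ have their final values. We construct one team that
satisfies the premises and violates every rejected atom. Let $\mathcal C$ be the
family of $\cl$-closed subsets of $V$. It is invariant under shifts. As in the
usual product construction of Armstrong relations \cite{Fag}, the team has an
independent coordinate for each $C\in\mathcal C$. We first choose the sizes of
these coordinates.

\begin{lemma}\label{lem:balance}
There are integers $n_C\ge2$ for $C\in\mathcal C$, invariant under shifts of $C$,
and positive integers $q(v)$ for $v\in D$, such that $q(u)=q(v)$ iff $u\sim v$, and
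\[
\prod_{C\ni(v,t)}n_C=m(v)\,q(v)\qquad\text{for all }(v,t)\in V.
\]
\end{lemma}
\begin{proof}
For a shift-invariant choice of the $n_C$, the product does not depend on $t$.
Denote it by $Q(v)$. Write $u\equiv v$ if $\cl(u,t)=\cl(v,0)$ for some $t$. This
equivalence relation refines $\sim$, and $Q$ is constant on its classes. So is $m$,
because by (R2) with $d=m(u)$, the condition $(v,0)\in\cl(u,t)$ implies
$m(v)\mid m(u)$.

To \emph{scale $u$ by $c$} means to multiply $n_C$ by $c$ once for each distinct
set $C$ of the form $\cl(u,t)$. This preserves shift invariance, and it changes
$Q(v)$ only if $H$ has an arc from $u$ to $v$. If $v\sim u$ and
$(v,0)\in\cl(u,t)$, then $\cl(u,t)=\cl(v,0)$ by (R3). So within the component of
$u$, scaling multiplies $Q(v)$ by exactly $c$ when $v\equiv u$, and leaves it
unchanged otherwise.

Start with all $n_C=2$, and process the strongly connected components of $H$ in an
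order in which no arc leads to an earlier component. For the current component,
choose a positive common multiple $q$ of its current values $Q(u)$ that has not
been chosen before, and set $q(v)=q$ for its members. Then scale one representative
$u$ of each of its $\equiv$-classes by $m(u)q/Q(u)$. This gives the required
equation on the current component and does not affect earlier ones.
\end{proof}

\begin{lemma}\label{lem:complete}
There is a probabilistic team that satisfies $\Sigma\cup\{\delta\}$ and violates
every FD and every UMDE on $D$ that the algorithm rejects.
\end{lemma}
\begin{proof}
Number the variables of each track consecutively along its arcs, and let $o(v)$ be
the number of $v$. Since $x_i\equiv y_i$, the function $m$ is constant on tracks.
On a cycle it divides the length. Hence $o(y_i)$ and $o(x_i)+1$ are congruent
modulo $m(x_i)$.

Choose $t\in\Z_N$ and $b\in\prod_{C\in\mathcal C}\{1,\dots,n_C\}$ uniformly and
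independently. Let $\X$ be the distribution of the row $s_{t,b}$ given by
\[
s_{t,b}(v)=\Bigl(\,(t+o(v))\bmod m(v),\ \ (b_C)_{C\in\mathcal C,\ (v,t)\notin C}\,\Bigr).
\]
By (R1), the set of those $C$ that contain $(v,t)$ depends only on $t$ modulo
$m(v)$.

\emph{The identity.} The elements $(y_i,t)$ and $(x_i,t+1)$ lie in the same closed
sets. Hence $s_{t,b}(y_i)=s_{t+1,b}(x_i)$ for all $i$, and $\X\models\delta$.

\emph{The FDs.} Let $A\to v$ be in $\Sigma$, and suppose that $s_{t,b}$ and
$s_{t',b'}$ agree on $A$. Put $d=\gcd(t-t',N)$. The first components show that
$m(u)\mid d$ for all $u\in A$, so $m(v)\mid d$ by (R2). The two values of $v$
therefore have the same first component, and their second components have the same
index set. If $(v,t)\notin C$, then $(u,t)\notin C$ for some $u\in A$, since $C$ is
closed. Agreement on $u$ then gives $b_C=b'_C$. So the rows agree on $v$.

If $A\to v$ is rejected, then $C=\cl(A\times\{0\})$ does not contain $(v,0)$. Take
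$b$ and $b'$ that differ only at $C$. Then $s_{0,b}$ and $s_{0,b'}$ agree on $A$
but not on $v$.

\emph{The UMDEs.} Let $\Pi=\prod_{C\in\mathcal C}n_C$. The first component of $v$
is uniform on $m(v)$ values. Given the first component, the second is uniform on
$\Pi/(m(v)q(v))$ values by Lemma~\ref{lem:balance}. Thus $v$ is uniform on
$\Pi/q(v)$ values, and $\X\models u\approx^*v$ iff $u\sim v$. In particular, the
UMDEs of $\Sigma$ hold.

\emph{The UMIs.} By $\delta$, all variables $v$ of one track have the same set of
values. Rename these values by a bijection onto $\{1,\dots,\Pi/q(v)\}$, using one
bijection for the whole track. This preserves $\delta$ and the truth value of every
FD and UMDE. Afterwards $u\approx v$ holds whenever $u\sim v$, so the UMIs of
$\Sigma$ hold as well.
\end{proof}

Lemmas~\ref{lem:sound} and~\ref{lem:complete} show that the algorithm is correct.
Since $N$ depends only on $r$, we obtain the upper bound.

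\begin{theorem}\label{thm:one}
Let $\Sigma\cup\{\sigma\}$ be a finite set of FDs, UMIs, and UMDEs, and let
$\delta$ be one MI of arity $r$. Whether $\Sigma\cup\{\delta\}\models\sigma$ can be
decided in time $f(r)\cdot n^{O(1)}$, where $n$ is the input size, $f$ is
computable, and the exponent does not depend on $r$.
\end{theorem}

The theorem extends to MDEs of any arity, as premises or as the conclusion. It
suffices to replace each tuple in an MDE by a fresh variable, and to add FDs saying
that the variable and the tuple determine each other.

\section{Conclusion}

The polynomial-time bound of \cite{Hir} survives the addition of any one fixed
marginal identity to the premises. Decidability does not survive the addition of a
particular ternary identity and a particular binary one, nor of four particular
binary ones. We leave the following questions open.
\begin{itemize}
\item[(i)] Is the problem decidable when the nonunary MIs among the premises are
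two or three binary identities?
\item[(ii)] What is the complexity of the problem with one MI when the arity is not
bounded?
\end{itemize}

The cases in the first question are the only bounds on the number and the arities
of the nonunary MIs among the premises that our results do not settle. Our
reduction needs one map that acts on all three directions of the addition table,
and Corollary~\ref{cor:binary} spends three binary identities on that map. As for
the second question, our choice of $N$ was made to keep the proof short, and the
dependence on $r$ can probably be reduced considerably.

\end{document}
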